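# First-Order Complexity of Exponential-Family Variational Inference at Every Distance from the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

In a well-specified exponential family, the negative evidence lower bound (ELBO) is a non-convex Bregman divergence. Bohara and Esposito (2025) showed that gradient descent halves its error in $O(\kappa)$ steps when the Fisher spectrum lies in $[\alpha,\beta]$ and $\kappa=\beta/\alpha$. We determine how far this can be improved. From distance $R$, the deterministic first-order complexity of halving the error is

$$\min\Big\{\kappa,\ \sqrt{\kappa\,(1+\beta R^2)}\Big\}$$

up to powers of $\log\kappa$. The upper bound has no logarithmic loss and needs only the spectral bounds. It rests on a dimension-free curvature inequality for log-partition functions. The lower bound holds for exact values and gradients of a genuine exponential family. Every exponent of $\kappa$ between $1/2$ and $1$ is therefore optimal at some distance.

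## 1 Introduction

Variational inference (VI) fits a distribution $q_\phi$ to a posterior by minimizing the negative ELBO. When both belong to an exponential family with log-partition function $A$, Bohara and Esposito (2025) write this objective and its gradient as

$$L(\phi)=D_A(\phi^*\|\phi),\qquad \nabla L(\phi)=H(\phi)(\phi-\phi^*),$$

where $H=\nabla^2A$ is the Fisher matrix. A method that can invert $H$ finishes in one step. For Euclidean gradient descent (GD), their Theorem 8 gives the contraction factor $(\kappa-1)/(\kappa+1)$.

We ask what is achievable from $L$ and $\nabla L$ alone. For Gaussian location families, $L$ is quadratic and momentum replaces $\kappa$ by $\sqrt\kappa$. For general functions satisfying one-point inequalities like those behind the GD rate, acceleration is impossible. Exponential families interpolate between these cases, according to the initial distance $R$:

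| Initial distance | Queries to halve the error, up to powers of $\log\kappa$ |
|---|---|
| $R\le\beta^{-1/2}$ | $\sqrt\kappa$ |
| $\beta^{-1/2}\le R\le\alpha^{-1/2}$ | $R\sqrt{\kappa\beta}$ |
| $R\ge\alpha^{-1/2}$ | $\kappa$ |

The middle row, which spans a factor $\sqrt\kappa$ in distance, is the main subject of this paper.

### 1.1 Contributions

1. We bound the negative curvature of $L$ by the one-point quantity $\langle\nabla L(\phi),\phi-\phi^*\rangle$ (Theorem 1).
2. We give a method that reaches error $\varepsilon$ in $O\big(\kappa\log(1+\sqrt\alpha R)+\sqrt\kappa\log(R/\varepsilon)\big)$ queries (Theorem 2).
3. We construct exponential families that reveal one coordinate per query, and obtain a matching lower bound for halving at every distance (Theorems 3 and 4). For $\alpha R^2\le1$, the bounds match at every accuracy (Corollary 1).

## 2 Related Work

### 2.1 Convergence and Acceleration in VI

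The closest result is the GD rate of Bohara and Esposito (2025), which comes without a lower bound. Datar and Ay (2025) compare Euclidean and natural gradient dynamics for KL minimization. Park, Jang and Chen (2026) study Gaussian VI for log-concave targets. They obtain a $\sqrt\kappa$ rate with exact expectations and a $\kappa^{1-o(1)}$ lower bound with pointwise access to the target. Their objective is convex, and the hardness comes from estimating expectations. Here expectations are exact, and the hardness comes from non-convexity.

Liu et al. (2024) derive self-concordance of one-parameter exponential families from tail conditions. Our Lemma 1 is a moment bound in the same spirit.

### 2.2 Non-convex Optimization

GD is optimal under a restricted secant inequality with an upper error bound (Guille-Escuret et al., 2022). It is also optimal up to constants under the Polyak–Łojasiewicz condition (Yue et al., 2023). The hard functions in these works are not required to be KL divergences, and Theorem 2 shows that this requirement matters.

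Wang et al. (2022) accelerate the heavy ball method when the Hessian, averaged along the ray to the minimizer, is positive definite. For $L$, that average is exactly $H$. Their result needs a co-diagonalization condition and an unaccelerated burn-in. Ours needs neither.

Our algorithm borrows three ideas:

- treating the failure of a convex solver as information (Carmon et al., 2017);
- the hybrid proximal extragradient step (Solodov and Svaiter, 1999);
- accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023).

Our lower bound uses the zero-chain and rotation method of Nemirovsky and Yudin (1983) and Carmon et al. (2020), with the quadratic chains of Nesterov (2018). The new difficulty is to produce exact zeros with a log-partition function, which is analytic and must come from a positive measure.

## 3 Preliminaries

**Definition 1 (Exponential Family).** A *log-partition function* is a function $A(\phi)=\log\int e^{\langle\phi,T\rangle}d\nu$ that is finite on $\mathbb R^d$, where $\nu$ is a positive measure. We write $dq_\phi=e^{\langle\phi,T\rangle-A(\phi)}d\nu$, $\mu=\nabla A$ and $H=\nabla^2A$.

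Convex quadratics are log-partition functions. The class is closed under sums and affine substitutions.

**Assumption 1.** The posterior is $q_{\phi^*}$. Up to the log-evidence, the negative ELBO is then

$$L(\phi)=A(\phi^*)-A(\phi)+\langle\mu(\phi),\phi-\phi^*\rangle .$$

**Assumption 2.** $\alpha I\preceq H(\phi)\preceq\beta I$ for all $\phi$, with $\alpha>0$.

Assumption 2 is the uniform version of the ray-wise spectral bounds of Bohara and Esposito. The gradient identity gives

$$V(\phi):=\langle\nabla L(\phi),\phi-\phi^*\rangle=\|\phi-\phi^*\|_{H(\phi)}^2\ \ge\ \max\big\{\alpha\|\phi-\phi^*\|^2,\ \|\nabla L(\phi)\|^2/\beta\big\}.\tag{1}$$

**Definition 2 (First-Order Complexity).** A deterministic method knows $\alpha,\beta,R,d$ and may query $(L,\nabla L)$ at arbitrary points. Let $\mathcal N(R,\varepsilon)$ be the least number of queries with which some method outputs a point within $\varepsilon$ of $\phi^*$, for every $d$ and every instance with $\|\phi^*\|\le R$.

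Such an output has $L\le\beta\varepsilon^2/2$. By rescaling $T$, the complexity depends only on $\kappa$, $\beta R^2$ and $R/\varepsilon$. Sections 4 and 5 take $\beta=1$, except in the statement of Theorem 2. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Curvature of the Negative ELBO

### 4.1 A Moment Bound

A variance bound on *all* exponential tilts controls higher moments relative to the variance, however small that variance is.

**Lemma 1 (Relative Moments).** If $Y$ is centered and all its exponential tilts have variance at most $1$, then $\mathbb E[Y^2e^{4|Y|}]\le C\,\mathbb EY^2$.

*Proof.* By symmetry, it suffices to bound $\mathbb E[Y^2e^{4Y_+}]$. This is immediate if $Y\le1$ almost surely. Otherwise, choose $t>0$ such that the tilted mean $\mathbb E_tY$ equals $1$. Under this tilt $Y-1$ is $1$-subgaussian, since its cumulant function has second derivative at most $1$.

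The nondecreasing functions $e^{4y_+}$ and $e^{ty}$ are positively correlated under the law proportional to $y^2\,\mathbb P(dy)$. Hence

$$\frac{\mathbb E[Y^2e^{4Y_+}]}{\mathbb EY^2}\le\frac{\mathbb E_t[Y^2e^{4Y_+}]}{\mathbb E_tY^2}\le C,$$

because $\mathbb E_tY^2\ge1$. ∎

Let $\|w\|\le1$ and $s\in[0,1]$, and put $Y=\langle w,T-\mu(x+sw)\rangle$. Then $dq_x/dq_{x+sw}\le e^{|Y|}$, so Lemma 1 gives

$$\|w\|^2_{H(x)}\le C\|w\|^2_{H(x+sw)}.\tag{2}$$

### 4.2 Near-Convexity around a Point

**Theorem 1 (Curvature Bound).** There is $c_0>0$ such that, if $\|w\|\le1$ and $\sigma^2:=V(x)+\|w\|_{H(x)}^2\le c_0$, then

$$\tfrac14H(x+w)-C\sigma^2I\ \preceq\ \nabla^2L(x+w)\ \preceq\ 2I .$$

*Proof.* Let $\mathbb E$ and $\mathbb E'$ refer to $q_x$ and $q_{x+w}$. For a unit vector $v$, put

$$W=\langle w,T-\mu(x)\rangle,\quad X=\langle x+w-\phi^*,T-\mu(x)\rangle,\quad Y=\langle v,T-\mu(x+w)\rangle .$$

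Differentiating the gradient identity gives

$$v^\top\nabla^2L(x+w)v=\mathbb E'[(1+X-\mathbb E'X)Y^2].$$

We have $\mathbb EX^2\le2\sigma^2$, $dq_{x+w}/dq_x\le e^W$ and $\mathbb Ee^{2W}\le e^2$. Thus $|\mathbb E'X|\le1/4$ for small $c_0$. With $U=|X|\mathbf 1\{|X|>1/4\}$, it follows that $|X-\mathbb E'X|\le\frac12+U$.

Lemma 1 gives $\mathbb E'Y^6\le C\,\mathbb E'Y^2$. Young's inequality with exponents $3/2$ and $3$ then yields

$$\mathbb E'[UY^2]\le\tfrac14\mathbb E'Y^2+C\,\mathbb E'U^{3/2}.$$

On $\{W\le1\}$ we have $U^{3/2}e^W\le2eX^2$. On $\{W>1\}$ we have $U^{3/2}e^W\le X^2+W^2e^{4W}$. Lemma 1 applied to $W$ therefore gives $\mathbb E'U^{3/2}\le C\sigma^2$. Consequently,

$$\big|v^\top\nabla^2L(x+w)v-\mathbb E'Y^2\big|\le\tfrac34\mathbb E'Y^2+C\sigma^2 .$$

Since $\mathbb E'Y^2=v^\top H(x+w)v\le1$, both bounds follow. ∎

The theorem gives a dichotomy. If $V(x)$ is small relative to the gradient, a lightly regularized $L$ is convex near $x$. Otherwise, a normalized gradient step makes substantial progress toward $\phi^*$.

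## 5 Convergence of an Accelerated Method

### 5.1 The Proximal Subproblem

**Lemma 2 (Inner Solver).** There is an absolute constant $\theta_0>0$ with the following property. Suppose that $\theta\le\theta_0$, $\|x-a\|\le\theta/4$ and $\tau:=\|\nabla L(x)\|/\theta\in(0,1)$. A procedure using $O(\tau^{-1/2})$ queries returns a point $y$ which, whenever $V(x)\le\theta^2\tau$, satisfies

$$\|\nabla L(y)+\tau(y-a)\|\le\theta\tau/8.\tag{3}$$

*Proof Sketch.* By Theorem 1, $L+\frac\tau2\|\cdot-a\|^2$ is strongly convex on an ellipsoid around $x$. The ellipsoid is unknown, but accelerated iterates never leave it. Appendix A gives the full proof. ∎

### 5.2 The Outer Iteration

The method cannot observe $V$, but it can test (3).

**Definition 3 (One Round).** Given $a$ and $r\ge\|a-\phi^*\|$, set $\theta=\min\{\theta_0,r/4\}$ and $x=a$.

1. Let $g=\nabla L(x)$ and $\tau=\|g\|/\theta$. If $g=0$, return $a^+=x$. If $\tau\ge1$ or $\tau\le\alpha r^2/(4\theta^2)$, go to step 4.
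2. Compute $y$ by Lemma 2. If (3) fails, go to step 4.
3. If $\|y-a\|\ge\theta/4$, return $a^+=a-\nabla L(y)/\tau$. Otherwise set $x=y$ and go to step 1.
4. Return $a^+=a-\theta g/(2\|g\|)$.

**Lemma 3 (Progress per Round).** A round uses $O(1+\theta\sqrt\kappa/r)$ queries, and $\|a^+-\phi^*\|^2\le r^2-\theta^2/32$.

*Proof.* The bound $\|x-a\|\le\theta/4$ holds throughout. By (3), each return to step 1 multiplies $\tau$ by at most $3/8$. The costs are thus dominated by a geometric series ending at $O(\theta/(r\sqrt\alpha))$.

If $g=0$, then $a^+=\phi^*$. If the round ends in step 3, then $\|y-a^+\|\le\theta/8$, so

$$\|a^+-\phi^*\|^2=\|a-\phi^*\|^2-\frac{2V(y)}\tau-\|y-a\|^2+\|y-a^+\|^2\le r^2-\frac{3\theta^2}{64}.$$

Suppose that it ends in step 4. If $V(x)\ge\theta\|g\|$, then $\langle g,a-\phi^*\rangle\ge\frac34\theta\|g\|$, which gives $\|a^+-\phi^*\|^2\le r^2-\theta^2/2$.

Otherwise $V(x)<\theta\|g\|=\theta^2\tau$. Then (1) excludes $\tau\ge1$, and Lemma 2 excludes a failure of (3). Hence $\tau\le\alpha r^2/(4\theta^2)$, and (1) gives $\|x-\phi^*\|\le r/2$. Therefore $\|a^+-\phi^*\|\le r/2+3\theta/4\le3r/4$, which suffices. ∎

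**Theorem 2 (Upper Bound).** For all $R>0$ and $0<\varepsilon\le R/2$,

$$\mathcal N(R,\varepsilon)\le C\Big(\kappa\log(1+\sqrt\alpha R)+\sqrt\kappa\log\frac R\varepsilon\Big).$$

*Proof.* Take $\beta=1$, and first suppose $R\le\sqrt\kappa$. Start from $a=0$ and $r=R$. After each round, replace $(a,r^2)$ by $(a^+,r^2-\theta^2/32)$.

While $r\ge4\theta_0$, the values of $r^2$ form an arithmetic progression. These rounds cost at most

$$C\sum_{1\le j\le CR^2}\big(1+\sqrt{\kappa/j}\big)\le C\sqrt\kappa R\le C\kappa\log(1+R/\sqrt\kappa).$$

Each later round costs $O(\sqrt\kappa)$ and multiplies $r^2$ by $511/512$.

If $R>\sqrt\kappa$, first run $\lceil\kappa\log(R/\sqrt\kappa)\rceil$ steps of GD with unit step size. Each contracts the error by $1-1/\kappa$, which reduces this case to the previous one. ∎

The proof uses $H\succeq\alpha I$ only within distance $2R$ of $\phi^*$. It therefore also covers families with bounded statistics, such as the Bernoulli family.

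## 6 A Matching Lower Bound

From now on, $\kappa$ exceeds a large absolute constant and $\lambda=\lceil\log\kappa\rceil$.

### 6.1 A Three-Parameter Cell

For a log-partition function $B(a,b,t)$, define its *force* by

$$(f_a,f_b,f_t)(a,b)=\nabla^2B(a,b,0)\,(a-1,\ b-1,\ -1)^\top .$$

This is the gradient of the negative ELBO on the plane $t=0$ when the target is $(1,1,1)$.

**Theorem 3 (Cell).** There is an absolute constant $C_0$ with the following property. Let $1/\kappa\le\gamma\le\ell\le\lambda^{-C_0}$. Then there exist a log-partition function $B$ with $\nabla^2B\preceq\lambda^{C_0}I$ on $\mathbb R^3$, a number $k\in[\ell,\lambda^{C_0}\ell]$, and a function $\omega:\mathbb R\to[0,1]$ with $\omega(0)-\omega(1)\ge\frac12$, such that

- (i) $f_t(a,b)=\ell\,(\omega(b)-\omega(a))-4\lambda^5\gamma$ for all $a,b$;
- (ii) $f_b(a,0)=2\gamma-ka$ for all $a$;
- (iii) $|f_a(0,0)|\le\gamma$.

*Proof Sketch.* We first arrange that each force exceeds its prescribed value by the expectation of a bounded positive statistic. Symmetric noise with that statistic as its conditional variance then removes the excess exactly. Appendix B gives the full proof. ∎

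Property (i) telescopes along a chain of cells and hides the coordinate $t$. Property (ii) lets us replace the direct coupling of $a$ and $b$ by a long Gaussian path.

### 6.2 Chaining the Cells

**Theorem 4 (Lower Bound).** For all $R>0$,

$$\mathcal N(R,R/2)\ge\lambda^{-C}\min\Big\{\kappa,\sqrt{\kappa(1+\beta R^2)}\Big\}.$$

*Proof.* Rescale so that $\beta=\lambda^{C_0+1}$. First assume $R\ge2$ and $12\lambda^5\alpha R^2\le\lambda^{-C_0}$. Put

$$\gamma=3\alpha,\quad \ell=4\lambda^5\gamma R^2,\quad K=\lfloor R^2/4\rfloor,\quad w=\lceil\ell^{-1/2}\rceil,\quad N=Kw .$$

Theorem 3 applies to $\gamma$ and $\ell$, and $N\ge\lambda^{-C}R\sqrt{\kappa\beta}$.

*The family.* Take variables $x_1,\dots,x_N,t$, all with target value $1$. Fix $x_0=1$ and write $b_i=x_{iw}$. Define

$$A=\sum_{i=1}^K\Big[B(b_{i-1},b_i,t)-\frac k2(b_i-b_{i-1})^2+\frac{\gamma_i}2b_i^2\Big]+kw\sum_{j=1}^N(x_j-x_{j-1})^2+\frac\Gamma2t^2 .$$

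Here $\gamma_i=2\gamma+f_a(0,0)$ for $i<K$, $\gamma_K=2\gamma$, and

$$\Gamma=\ell(\omega(0)-\omega(1))-4\lambda^5\gamma K\in[\ell/4,\ell].$$

By Cauchy–Schwarz, the negative quadratic terms cancel at most half of the path term. The quadratic part is therefore convex, and $A$ is a log-partition function.

The Euclidean coordinates of $\phi$ are the $b_i$, the numbers $x_j/\sqrt w$ for $w\nmid j$, and $u=Rt/\sqrt2$. Thus $\|\phi^*\|^2\le2K+R^2/2\le R^2$.

*Spectral bounds.* Consider a direction $\dot\phi$, with $\dot x_0=0$, and let $D=w\sum_j(\dot x_j-\dot x_{j-1})^2$. Comparing each $\dot x_j$ with the next $\dot b_i$ gives

$$\|\dot\phi\|^2\le3\sum_i\dot b_i^2+2D+\dot u^2 .$$

Since $k$, $\gamma_i$ and $2\Gamma/R^2$ are all at least $\gamma$,

$$\dot\phi^\top H\dot\phi\ge\gamma\Big(D+\sum_i\dot b_i^2+\dot u^2\Big)\ge\alpha\|\dot\phi\|^2 .$$

Also $K\dot t^2\le\dot u^2$ and $kw^2\le4\lambda^{C_0}$. Hence $H\preceq(2\lambda^{C_0}+8kw^2+4)I\preceq\beta I$.

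*One coordinate per query.* Suppose that $t=0$ and $x_j=0$ for all $j>n$, where $0\le n<N$. Then $b_K=0$, so (i) gives

$$\partial_tL=\sum_if_t(b_{i-1},b_i)-\Gamma=0.$$

For $j>n+1$, the path term contributes nothing to $\partial_{x_j}L$. The other terms matter only when $j=iw$, and then they contribute

$$f_b(b_{i-1},0)+kb_{i-1}+\mathbf 1\{i<K\}f_a(0,0)-\gamma_i=0 .$$

So $\nabla L$ is supported on $x_1,\dots,x_{n+1}$.

*Arbitrary methods.* Let $d=2N+2$. For a matrix $Q$ with $N+1$ orthonormal columns, consider

$$A_Q(\phi)=A(Q^\top\phi)+\tfrac\beta2\|\phi-QQ^\top\phi\|^2$$

with target $Q\phi^*$. Its objective is $L(Q^\top\phi)+\frac\beta2\|\phi-QQ^\top\phi\|^2$.

After the $n$th query, for $n\le N$, choose the $n$th column orthogonal to all queries and columns so far. By the support property, the answer does not depend on later columns. Finally, choose the column for $u$ orthogonal to all queries, all other columns and the output. The output has error at least $R/\sqrt2>R/2$.

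*Other distances.* For $R<2$, use Gaussian location families, whose objectives are arbitrary strongly convex quadratics. The classical deterministic lower bound for quadratics (Nemirovsky and Yudin, 1983; see Nesterov, 2018, Theorem 2.1.13, with the rotation above) is

$$\mathcal N(R,\varepsilon)\ge c\sqrt\kappa\log(R/\varepsilon)\qquad(R>0,\ \varepsilon\le R/2).\tag{4}$$

For large $R$, note that $nA(\phi/\sqrt n)$ is a log-partition function with the same spectral bounds, for every integer $n\ge1$. With target $\sqrt n\phi^*$, its objective is $nL(\phi/\sqrt n)$. Choose $n$ so that $R/\sqrt n$ lies in the range treated above, within a factor $\sqrt2$ of its upper end. This gives the bound $\lambda^{-C}\kappa$. ∎

**Corollary 1 (Tight Complexity).** Up to powers of $\log\kappa$, for all $R$,

$$\mathcal N(R,R/2)\asymp\min\Big\{\kappa,\sqrt{\kappa(1+\beta R^2)}\Big\}.$$

In the same sense, for $\alpha R^2\le1$ and all $\varepsilon\le R/2$,

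$$\mathcal N(R,\varepsilon)\asymp\sqrt\kappa\,\big(\sqrt\beta R+\log(R/\varepsilon)\big).$$

*Proof.* Theorem 2 and the GD rate give the upper bounds. Theorem 4 and (4) give the lower bounds. ∎

For example, if $\beta R^2=\kappa^p$ with $0\le p\le1$, halving the error takes $\kappa^{(1+p)/2+o(1)}$ queries.

## 7 Conclusion

The $O(\kappa)$ halving time of GD can be reduced to $O(\sqrt{\kappa(1+\beta R^2)})$ when $R\le\alpha^{-1/2}$. Up to logarithms, no further reduction is possible at any distance. Our lower bound concerns deterministic methods in dimension proportional to the number of queries, and we have not optimized its logarithmic factor. The randomized complexity is not settled here.

## A Detailed Proofs for Section 5

### A.1 Proof of Lemma 2

We use the following form of accelerated gradient descent (Beck, 2017, Theorem 10.42). Let $f$ be $m$-strongly convex and $9$-smooth on a compact convex set $\mathcal K$. From $v_0=z_0\in\mathcal K$, iterate

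$$z_{i+1}=\operatorname{proj}_{\mathcal K}\big(v_i-\tfrac19\nabla f(v_i)\big),\qquad v_{i+1}=z_{i+1}+\tfrac{3-\sqrt m}{3+\sqrt m}(z_{i+1}-z_i).$$

As long as $v_0,\dots,v_{i-1}\in\mathcal K$,

$$f(z_i)-\min_{\mathcal K}f\le2(1-\sqrt m/3)^i\big(f(z_0)-\min_{\mathcal K}f\big).\tag{5}$$

The standard proof uses $f$ only on the convex hull of the iterates and the minimizer.

*The procedure.* Set $F_0=F=L+\frac\tau2\|\cdot-a\|^2$, $y_0=x$, $\tau_j=4^j\tau$ and $\varrho=10^{-6}$. Let $J$ be the least index with $\tau_J\ge1$.

For $j=0,\dots,J-1$, run the iteration *without projection* on $F_j$, from $y_j$, with $m=\tau_j/2$. Stop when the factor in (5) is at most $\varrho$, and call the result $y_{j+1}$. Put

$$F_{j+1}=F_j+\tfrac{\tau_{j+1}}2\|\cdot-y_{j+1}\|^2 .$$

Return $y_J$. The cost is $\sum_jO(\tau_j^{-1/2})=O(\tau^{-1/2})$.

*A region of convexity.* Assume $V(x)\le\theta^2\tau$. Define

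$$|w|^2=\|w\|^2_{H(x)}+\tau\|w\|^2,\qquad\mathcal K=\{x+w:|w|^2\le c_1\tau\}.$$

For small $c_1$ and $\theta_0^2\le c_1$, Theorem 1 gives $\frac14H+\frac\tau2I\preceq\nabla^2F\preceq3I$ on $\mathcal K$. So each $F_j$ is $\tau_j/2$-strongly convex and $9$-smooth there. By (2) and $\|\nabla F(x)\|\le2\theta\tau$,

$$F(x+w)\ge F(x)-2\theta\sqrt\tau\,|w|+c|w|^2\quad\text{on }\mathcal K .$$

Choose $\theta_0$ small enough that

$$x+w\in\mathcal K\ \text{ and }\ F(x+w)\le F(x)+4\theta^2\tau\quad\Longrightarrow\quad|w|\le\tfrac14\sqrt{c_1\tau}.\tag{6}$$

*The iterates stay in the region.* We analyze the projected version and show by induction that no projection is active. Let $\Delta_j=F_j(y_j)-\min_{\mathcal K}F_j$. Strong convexity gives $\Delta_0\le4\theta^2\tau$. Each completed stage gives $\Delta_{j+1}\le\varrho\Delta_j$ and $F_{j+1}(y_{j+1})\le F_j(y_j)$.

Within stage $j$, (5) gives

$$F(z_i)\le F_j(z_i)\le F_j(y_j)+\Delta_j\le F(x)+4\theta^2\tau .$$

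By (6), $z_i$ is interior, so its projection was inactive. Moreover $|v_i-x|\le\frac34\sqrt{c_1\tau}$, which continues the induction.

*The final gradient.* The minimizer of $F_J$ on $\mathcal K$ is interior by (6). Hence $\|\nabla F_J(y_J)\|\le18\sqrt{\tau_J\Delta_J}$. For $1\le j\le J$, we have $F_j(y_J)\le F_J(y_J)\le F_{j-1}(y_j)$, and so

$$\tfrac{\tau_j}2\|y_J-y_j\|^2=F_j(y_J)-F_{j-1}(y_J)\le\varrho^j\Delta_0 .$$

Since $\nabla F(y_J)=\nabla F_J(y_J)-\sum_{j=1}^J\tau_j(y_J-y_j)$, we conclude that

$$\|\nabla F(y_J)\|\le40\,\theta\tau\sum_{j\ge1}(4\varrho)^{j/2}\le\theta\tau/8.\qquad∎$$

## B Detailed Proofs for Section 6

This appendix proves Theorem 3. Put

$$h=\lambda^2,\quad m=\lambda^3,\quad\Lambda=100m,\quad\Sigma=10^4m,\quad\zeta=\kappa^{-3},\quad\eta=e^{-m/4}.$$

The symbol $o$ denotes any nonnegative constant at most $\kappa^Ce^{-h/2}$. It absorbs powers of $\kappa$, and $o\ll\zeta$. We assume $\ell\le\lambda^{-5}$ and fix $C_0$ at the end. Define

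$$\rho_\pm(z)=e^{-m\pm\Lambda z},\quad\rho=\rho_++\rho_-,\quad\omega=\frac1{1+e^{-m}\rho},\quad G(z)=e^{\zeta z^2/2}+\zeta e^{\Sigma z^2/2}.$$

Then $\omega$ is even and $\omega(0)-\omega(1)\ge\frac12$.

For $p\in\{\gamma,\ell\}$, put $\sigma=3hp$. Let $\nu_p$ be the probability measure with density proportional to $y^{-2}e^{-\sigma/y-y}$ on $[\sigma/h,h]$. Write

$$P_p[\psi](z)=\int\psi(y)e^{2zy}\nu_p(dy),\qquad P_p=P_p[1],\qquad Z(a,b)=1+\rho(a)P_\ell(b).$$

### B.1 An Order on Laplace Transforms

Call the following functions *basic*:

$$G(a),\quad G(b),\quad1/\omega(a),\quad1/\omega(b),\quad P_\gamma(-b),\quad Z(a,b),\quad Z(a,0).$$

Each is the Laplace transform of a positive measure, and its logarithm has Hessian at most $\lambda^CI$. Except for $G$, this follows from bounded support. For $G$, we record a more general fact. If $j,j',j''$ are bounded by $C$, then

$$\big\|\nabla^2\log\big(e^{\zeta a^2/2}+\zeta e^{\Sigma a^2/2+j(b)}\big)\big\|\le\lambda^C.\tag{7}$$

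Indeed, the logarithm equals $\zeta a^2/2+\log(1+e^u)$, where $u=\log\zeta+(\Sigma-\zeta)a^2/2+j(b)$. The second term has Hessian norm at most $\|\nabla^2u\|+e^{-|u|}\|\nabla u\|^2$, and $\|\nabla u\|^2\le\lambda^C(1+|u|)$.

Write $f\sqsubseteq g$ if $(g-f)\Pi$ is the everywhere finite Laplace transform of a nonnegative measure, for some product $\Pi$ of basic functions. Write $|f|\sqsubseteq g$ if $\pm f\sqsubseteq g$. The following rules are immediate.

- $f\sqsubseteq g$ implies $f\le g$ pointwise.
- Functions $\sqsupseteq0$ are closed under sums and products. They include reciprocals of basic functions.
- If $|f|\sqsubseteq g$ and $|\tilde f|\sqsubseteq\tilde g$, then $|f\tilde f|\sqsubseteq g\tilde g$.
- In a family whose partition function is a product of basic functions, the expectation of a bounded nonnegative statistic is $\sqsupseteq0$.

We apply these rules a bounded number of times, so every $\Pi$ below has $O(1)$ factors.

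**Lemma 4 (Exact Cancellation).** Suppose $\zeta\sqsubseteq g\sqsubseteq M\le\lambda^C$, with a common product $\Pi$. Then

$$B_g=\log\Pi+\log\Big(1-\frac gM+\frac gM\cosh(\sqrt M\,t)\Big)$$

is a log-partition function with Hessian at most $\lambda^CI$. At $t=0$, its Hessian is $\operatorname{diag}(\nabla^2\log\Pi,\ g)$.

*Proof.* Both $\Pi(1-g/M)$ and $\Pi g/M$ are transforms of nonnegative measures, and hence so is $e^{B_g}$. The formula at $t=0$ follows by differentiation.

The statistic of $t$ is bounded by $\sqrt M$. The measure of $\Pi g$ has density in $[\zeta,M]$ relative to that of $\Pi$. Thus, at any $(a,b,t)$, the law of the other two statistics has density at most $M/\zeta$ relative to its law at $(a,b,0)$.

Under the latter law, every centered unit linear form $W$ is subgaussian, with $\mathbb Ee^{W^2/\lambda^C}\le2$. By Jensen's inequality, its second moment under the former law is at most $\lambda^C\log(2M/\zeta)$. ∎

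**Lemma 5 (Comparison Inequalities).** Let $z\in\{a,b,-b\}$.

- (a) If $u$ is one of $\rho_\pm(z)$ or $e^{-m}\rho_\pm(z)$, then $|z|\sqsubseteq\frac14+\eta(u+1/u)$.
- (b) If $j\in\{0,1\}$ and $|y|\le5h$, then $|z^je^{yz}|\sqsubseteq e^{h/2}/\omega(z)$, with $\Pi=G(z)$.
- (c) $\rho(z)e^{\zeta z^2/2}\sqsubseteq o\,\zeta e^{\Sigma z^2/2}$.

*Proof.* Let $n_v$ be the centered normal density of variance $v$. Then $G$ is the transform of $r=n_\zeta+\zeta n_\Sigma$. Multiplication by $z$ acts on densities as $-\partial$, and multiplication by $e^{yz}$ shifts them by $y$. For large $\kappa$,

$$n_\zeta(x)+|n_\zeta'(x)|\le\zeta^{-2}e^{-|x|}n_\Sigma(x),\qquad n_\Sigma(x\mp\Lambda)=e^{\pm x/100-m/2}n_\Sigma(x).\tag{8}$$

(a) By (8), the density of $\eta(u+1/u)G$ is at least

$$\zeta n_\Sigma(x)\max\{e^{|x|/100-3m},\ e^{m/4-|x|}\}.$$

This exceeds $2|n_\zeta'|$ everywhere, and exceeds $2\zeta|n_\Sigma'|$ for $|x|\ge\Sigma/4$. For $|x|\le\Sigma/4$, we have $\zeta|n_\Sigma'|\le r/4$.

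(b) By (8),

$$(r+|r'|)(x-y)\le4\zeta^{-2}e^{(5h+1)|x|/\Sigma}n_\Sigma(x).$$

The density of $G/\omega$ is at least $\zeta n_\Sigma(x)\max\{1,e^{|x|/100-5m/2}\}$. The ratio of these bounds is largest at $|x|=250m$, where it equals $4\zeta^{-3}e^{(5h+1)/40}\le e^{h/2}$.

(c) By (8), $e^{-m}n_\zeta(x)\le\zeta^{-2}e^{-m/2}n_\Sigma(x\pm\Lambda)$. Shift by $\mp\Lambda$ and add. ∎

### B.2 A Family with Nearly Constant Force

**Lemma 6.** Let $(p,z)$ be $(\ell,b)$ or $(\gamma,-b)$. Write $P=P_p$, $s=1-2z$ and $\mathcal V=P\,P[y^2]-P[y]^2$, with all functions evaluated at $z$. Then

- (a) $\omega P\sqsubseteq e^{h/2}$, $\ \omega\sqsubseteq e^{h/2}P$, and $P[y](0)\le h^2p$;
- (b) $|\omega sP[y^j]|\sqsubseteq(h\omega+o)P$ for $j=1,2$;
- (c) $(p\omega-o)P^2\sqsubseteq\omega s\mathcal V\sqsubseteq(h^2p+o)P^2$.

*Proof.* For a signed measure $\chi$ on $[-1,2h+1]$, write $\hat\chi=\int e^{2zy}\chi(dy)$. For $n\in\{0,1,2\}$, we have

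$$e^{2zy}=\int e^{2z(y-y')}\,e^{2zy'}\nu_p^{*n}(dy').$$

Apply Lemma 5(b) to $z^je^{2z(y-y')}$ and integrate, using the same $\Pi$ throughout. This gives

$$|\omega z^j\hat\chi|\sqsubseteq e^{h/2}\|\chi\|_{\rm TV}\,P^n\qquad(j=0,1).\tag{9}$$

The first two claims of (a) are special cases. The third follows from $P[y](0)\le C\sigma\log(h^2/\sigma)\le Ch\lambda p$.

Let $g(y)=\sigma y^{-2}e^{-\sigma/y}$ on $(0,\infty)$, and let $\bar\nu=e^{-y}g(y)\,dy$. Its restriction $\nu$ to $[\sigma/h,h]$ has mass in $[c,1]$ and normalizes to $\nu_p$. The removed mass is at most $2e^{-h}$. Multiplication of a transform by $s$ acts on measures as $1+\partial$.

(b) Differentiation gives

$$(1+\partial)(y\bar\nu)=(\sigma/y-1)\bar\nu,\qquad(1+\partial)(y^2\bar\nu)=\sigma\bar\nu .$$

Both multipliers are at most $h$ in absolute value on $[\sigma/h,h]$. Replacing $\bar\nu$ by $\nu$ adds two boundary atoms, each of mass at most $he^{-h}$. Apply (9) with $n=1$ to these atoms.

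(c) For a measure $\chi$, let $c_\chi$ be the image of $\frac12(y-y')^2\chi(dy)\chi(dy')$ under addition. At total $x=y+y'$, substitute $v=x^2/(yy')$ and put $W(v)=(1-4/v)^{-1/2}$. Then

$$(g*g)(x)=\frac{2\sigma^2}{x^3}\int_4^\infty We^{-\sigma v/x}dv,$$

$$c_g(x)=\frac{\sigma^2}x\int_4^\infty\frac{e^{-\sigma v/x}}Wdv=2\sigma\int_4^\infty\frac W{v^2}e^{-\sigma v/x}dv .$$

The last equality is integration by parts. Differentiating in $x$ shows that

$$c_g'=\varphi\cdot(g*g),\qquad\varphi(x)=x\,\mathbb E[1/v],$$

where $v$ has density proportional to $We^{-\sigma v/x}$ on $(4,\infty)$.

Since $W$ decreases, $\mathbb Ev\le4+x/\sigma$. Jensen's inequality then gives $\varphi(x)\ge\sigma/(2h+1)\ge p$ for $x\ge2\sigma/h$.

In the other direction, $\varphi(x)\le x/4$ always. For $x\ge\sigma$, the normalizer of the density of $v$ is at least $e^{-4}x/\sigma$, while $\int_4^\infty v^{-1}We^{-\sigma v/x}dv\le C\log(ex/\sigma)$. So $\varphi(x)\le C\sigma\log(ex/\sigma)$ there. Altogether, $p\le\varphi\le h^2p$ on the support of $\nu*\nu$.

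We have $(1+\partial)c_{\bar\nu}=\varphi\cdot(\bar\nu*\bar\nu)$. Therefore

$$(1+\partial)c_\nu-\varphi\cdot(\nu*\nu)=(1+\partial)(c_\nu-c_{\bar\nu})-\varphi\cdot(\nu*\nu-\bar\nu*\bar\nu).$$

The left side is supported in $[0,2h]$. Multiply by a smooth cutoff with derivative $O(1)$ that equals $1$ near this interval and vanishes outside $[-1,2h+1]$. This expresses the left side as $\chi_0+\partial\chi_1$, where $\|\chi_i\|_{\rm TV}\le Ch^2e^{-h}$. Since $\mathcal V$ is the transform of $c_{\nu_p}$, (9) with $n=2$ proves (c). ∎

### B.3 Proof of Theorem 3

We build $B$ as a sum of log-partition functions, so that forces add. For a piece with statistics $(T_a,T_b,T_t)$, the force is

$$\operatorname{Cov}(T,X),\qquad X=(a-1)T_a+(b-1)T_b-T_t,$$

computed at the parameter $(a,b,0)$. Below, $\omega$ without an argument means $\omega(b)$.

**Step 1: three pieces.** Let $\xi'\in\{0,\pm1\}$ have base weight $1$ at $0$ and $e^{-2m}$ at each of $\pm1$. Put $\iota=\mathbf 1\{\xi'=0\}$. Every piece has its own copy of $\xi'$, independent of its other variables under the base measure.

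- The *window* has $T=(0,\ \Lambda\xi',\ -\xi')$.
- The *front* has a pair $(\xi,Y)$ whose base measure is $\delta_{(0,0)}+e^{-m}(\delta_1+\delta_{-1})\otimes\nu_\ell$. Set $U=Y+2h\xi$ and $T=(\Lambda\xi,\ 2Y+\Lambda\xi',\ -\iota U)$.
- The *reserve* has $Y$ with base measure $\nu_\gamma$. Set $U=-3Y$ and $T=(0,\ -2Y+\Lambda\xi',\ -\iota U)$.

All statistics are bounded by $\lambda^C$.

**Step 2: the force in $t$.** At $(a,b,0)$, the probabilities of $\xi'$ are $\omega_0=\omega$ and $\omega_\pm=u_\pm\omega$, where $u_\pm=e^{-m}\rho_\pm(b)$. We have

$$(u_\pm+1/u_\pm)\,\omega_0\omega_\pm=\omega_\pm^2+\omega_0^2,\qquad(u_++1/u_+)\,\omega_+\omega_-=e^{-4m}\omega_0\omega_++\omega_0\omega_- .$$

So Lemma 5(a) gives $|b\,\omega_i\omega_j|\sqsubseteq\frac14\omega_i\omega_j+o$ for $i\ne j$. Put

$$v=\operatorname{Var}\xi'=\omega_0\omega_++\omega_0\omega_-+4\omega_+\omega_- .$$

The window then has $f_t=(\Lambda(1-b)-1)v\sqsupseteq v-o$.

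For the other two pieces, write $X=X_1+(b-1)\Lambda\xi'+\iota U$. Independence gives

$$f_t=-\omega\operatorname{Cov}(U,X_1+U)+\mathcal R,$$

$$\mathcal R=(b-1)\Lambda\omega(\omega_+-\omega_-)\mathbb EU-\omega(1-\omega)(\mathbb EU)^2 .$$

Since $|U|\le3h$, we have $|\mathcal R|\sqsubseteq\Lambda^2v+o$.

For the reserve, $X_1+U=-(1+2b)Y$. By Lemma 6(c), its main term satisfies

$$-3\omega(1+2b)\operatorname{Var}Y\sqsupseteq-3h^2\gamma-o .$$

For the front, write $P=P_\ell(b)$, $\rho_\pm=\rho_\pm(a)$, $s=1-2b$ and $\Lambda_a=\Lambda(1-a)-2h$. Then $-(X_1+U)=\Lambda_a\xi+sY$. The probabilities of $\xi$ are $\pi_0=1/Z$ and $\pi_\pm=\rho_\pm P/Z$. Put $\pi=1-\pi_0$. Computing the covariance from two independent copies shows that the main term equals

$$\frac{\rho^2}{Z^2}\,\omega s\mathcal V+8h\Lambda_a\omega\pi_+\pi_-+\sum_\pm\frac{\omega\rho_\pm}{Z^2}\Big(\Lambda_aP[2h\pm y]+sP[y^2\pm2hy]\Big).\tag{10}$$

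By Lemma 6(a),

$$\eta(\rho_\pm+1/\rho_\pm)\,\omega\pi_0\pi_\pm\sqsubseteq\eta e^{h/2}(\pi_\pm^2+\pi_0^2)\sqsubseteq o,$$

$$\eta(\rho_++1/\rho_+)\,\omega\pi_+\pi_-=\eta\,\omega P\,(e^{-2m}\pi_0\pi_++\pi_0\pi_-)\sqsubseteq o .$$

Also $hP\sqsubseteq P[2h\pm y]\sqsubseteq3hP$. Lemma 5(a) therefore lets us replace $\Lambda_a$ in (10) by $\Lambda/2$ for a lower bound, or by $2\Lambda$ for an upper bound, at cost $o$.

By Lemma 6(b), each summand of the last term in (10) is then $\sqsupseteq(\Lambda h/2-3h^2)\omega\pi_0\pi_\pm-o\sqsupseteq-o$. The middle term is also $\sqsupseteq-o$. By Lemma 6(c), the whole expression is $\sqsupseteq\ell\pi^2\omega-o$.

Next, Lemma 6(a) gives $\pi_0\rho(a)\omega\sqsubseteq e^{h/2}\pi$. Hence

$$(1-\pi^2)\omega=(1-\pi^2)\omega\,\omega(a)+e^{-m}(1+\pi)\pi_0\rho(a)\,\omega\,\omega(a)\sqsubseteq\omega(a)+o .$$

So (10) is $\sqsupseteq\ell(\omega(b)-\omega(a))-o$.

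Add one front, $\lambda$ reserves and $(\lambda+1)\Lambda^2$ windows. The windows dominate all the remainders $\mathcal R$. Repeating a piece only multiplies its force by a scalar, so it does not enlarge $\Pi$. For the total force,

$$g:=f_t-\ell(\omega(b)-\omega(a))+4\lambda^5\gamma\sqsupseteq\lambda^5\gamma-o\sqsupseteq\zeta .$$

The two-sided estimates above also give $g\sqsubseteq\lambda^C$. Add $B_g$ from Lemma 4. It contributes $-g$ to $f_t$, which proves (i). Its other two force components are those of $\log\Pi$.

**Step 3: the force in $b$.** Set $b=0$. The contributions to $f_b(a,0)$ so far are as follows.

Each reserve contributes $2\operatorname{Var}_{\nu_\gamma}Y\pm o$. Each of the $O(1)$ factors $P_\gamma(-b)$ of $\Pi$ contributes $-4\operatorname{Var}_{\nu_\gamma}Y$. By Lemma 6(c), this variance is at least $\gamma-o$. The total is a constant in $[5\gamma,\lambda^C]$.

The windows and the factors $G(b)$ and $1/\omega(b)$ contribute a constant of size at most $\lambda^C\zeta$. Factors depending only on $a$ contribute nothing.

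For the front and each factor $Z(a,b)$, write $X=(a-1)\Lambda\xi+W$. The statistic $W$ does not depend on $a$, and $|W|\le\lambda^C$. With $\bar y=P_\ell[y](0)\le h^2\ell$, we have

$$\operatorname{Cov}(Y,\xi)=\bar y\,\pi_0(\pi_+-\pi_-),\qquad|\operatorname{Cov}(Y,W)|\sqsubseteq\lambda^C\bar y\,\pi,\qquad|\operatorname{Cov}(\xi',W)|\sqsubseteq o,$$

and $\operatorname{Cov}(\xi',\xi)=0$. Lemma 5(a) gives $|(a-1)\pi_0\pi_\pm|\sqsubseteq2\pi_0\pi_\pm+o$. These contributions are therefore bounded on both sides by $\lambda^C\ell\pi+o$.

Altogether, for an absolute constant $C_1$,

$$4\gamma-\lambda^{C_1}\ell\,\pi\sqsubseteq f_b(a,0)\sqsubseteq\lambda^C.\tag{11}$$

Set $k=4\lambda^{C_1}\ell$, which is at most $1$ once $C_0\ge C_1+1$. Add the function

$$S(a,b)=\frac k2(a-b)^2+\log\Big(e^{\zeta a^2/2}+\zeta e^{\Sigma a^2/2}\,\frac{1+e^{-kb^2/4}}2\Big).$$

Because $(a-b)^2+a^2\ge b^2/2$, the function $e^S$ is a sum of three Gaussian transforms. By (7), the Hessian of $S$ is at most $\lambda^CI$. Its contribution to $f_b(a,0)$ is

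$$-ka+\tfrac k4\vartheta,\qquad\text{where }\ \vartheta=\zeta e^{\Sigma a^2/2}/G(a).$$

Lemma 5(c) gives $\pi(1-\vartheta)\sqsubseteq o$, and so $\pi\sqsubseteq\vartheta+o$. By (11), the new total force satisfies

$$\zeta\sqsubseteq\tilde g(a):=f_b(a,0)+ka-2\gamma\sqsubseteq\lambda^C .$$

Setting $b=0$ in the certifying product makes it a function of $a$ alone. Apply Lemma 4 to $\tilde g$, with $b$ in the role of $t$, and add the result. This subtracts $\tilde g$ from $f_b(a,0)$ and proves (ii). Neither addition in this step depends on $t$, so (i) is preserved.

**Step 4: the force in $a$.** At the origin, $S$ contributes $-(\log G)''(0)=O(\zeta\Sigma)$ to $f_a$. In every other piece, $T_a$ has variance at most $\lambda^C\zeta$ there. Cauchy–Schwarz gives

$$|f_a(0,0)|\le\lambda^C\sqrt\zeta\le\gamma,$$

which is (iii).

Finally, $B$ is a sum of at most $\lambda^C$ log-partition functions, each with Hessian at most $\lambda^CI$. None of these exponents depends on $C_0$. Choosing $C_0$ large enough completes the proof. ∎
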